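# Soundness of Sliding Rules of Probabilistic Independence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt and van der Gaag generalized five rules of probabilistic independence to larger numbers of variables. Their rule $G5$ slides a single triplet, with one variable in each argument, around a cycle of variables. We show that on long cycles $G5$ is, up to scaling, the only non-trivial rule of this shape. If the first two arguments of the premise may contain several variables, soundness for finite-valued variables becomes undecidable, even though there is still just one sliding premise with one conditioning variable. Every recursively enumerable system of sound rules therefore misses infinitely many sound sliding families. For finite-valued variables we also prove that it is undecidable whether one independence statement implies another for all stationary processes, and that implication is undecidable when every statement is a Markov chain of three single variables.

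**Keywords:** Probabilistic independence · Rules of independence · Sliding rules · Markov chains · Undecidability

## 1 Introduction

Rules of independence allow new independence statements to be derived without numerical computation. The semi-graphoid rules [16] suffice for all inferences from at most two statements [19], but no finite system suffices in general [18]. A natural response is to look for infinite families of rules with a simple description. Bolt and van der Gaag [2] found five such families, $G3$–$G7$, and proposed to search for more. The simplest is $G5$, whose premises are the cyclic shifts of one triplet $\langle A_0,A_1\mid A_2\rangle$. Boege, Bolt and Studený [1] have since developed further methods for deriving rules.

Li [13] and Kühne and Yashfe [12] proved that implication among arbitrary triplets is undecidable. Li [14] extended this to premises given by two Bayesian networks, and Chen [5] obtained undecidability results for approximate implication. These constructions use long, irregular lists of premises. They also rely on stating that a variable is a function of two others, which takes at least two conditioning variables. They thus leave room for a complete description of the rules that resemble $G5$, in having one sliding premise or in having just three variables per triplet.

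In this paper we show that, for finite-valued variables, no effective description exists in either case. Soundness is undecidable for rules of the form

$$\bigwedge_i\langle A_{i+I},A_{i+J}\mid A_i\rangle\ \rightarrow\ \bigwedge_i\langle A_{i+p},A_{i+q}\mid A_i\rangle ,$$

where $I$ and $J$ are finite sets of offsets. The problem becomes easy if $I$ and $J$ are both singletons, or if the premise loses its conditioning variable. Soundness is also undecidable for rules composed of triplets $\langle a,b\mid c\rangle$ of single variables. To our knowledge both results are new. As in [12, 13], undecidability comes from a word problem. Instead of coordinatizing a matroid, however, we recover the group from products of conditional expectations.

## 2 Preliminaries

We introduce sliding rules and review the facts about projections and groups that we need.

### 2.1 Triplets and Sliding Rules

All random variables take finitely many values, with no bound on their number. A triplet $\langle A,B\mid C\rangle$ of disjoint sets of variables states that $A$ and $B$ are independent given $C$; we identify it with $\langle B,A\mid C\rangle$. A *Markov triplet* has a single variable in each of its three arguments. A rule is *sound* if every distribution that satisfies its premises satisfies its consequents. Since a set of variables can be viewed as one variable, a sound rule remains sound when disjoint sets are substituted for its variables.

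A *pattern* $\theta=(I,J,p,q)$ consists of two disjoint, finite, non-empty sets $I,J$ of non-zero integers and two distinct non-zero integers $p,q$. A number $n$ is *admissible* if different elements of $I\cup J\cup\{0,p,q\}$ are different modulo $n$. For such $n$, the *sliding rule* of the pattern is

$$R_n(\theta):\quad\bigwedge_{i\in\mathbb Z_n}\langle A_{i+I},A_{i+J}\mid A_i\rangle\ \rightarrow\ \bigwedge_{i\in\mathbb Z_n}\langle A_{i+p},A_{i+q}\mid A_i\rangle ,$$

where $A_{i+I}=\{A_{i+k}:k\in I\}$. We write $R_\infty(\theta)$ for the same implication for processes indexed by $\mathbb Z$. The two directions of rule $G5$ [2, Proposition 1] are the sliding rules of $(\{-2\},\{-1\},1,2)$ and $(\{1\},\{2\},-2,-1)$.

### 2.2 Projections and Independence

We use the classical description of independence by projections (see for example [7]). For a variable or tuple $X$, let $P_X$ be conditional expectation given $X$. It is the orthogonal projection of the real space $L^2$ onto the functions of $X$, and it has finite rank. By the definition of independence,

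$$\langle X,Y\mid Z\rangle\quad\text{iff}\quad P_{YZ}P_X=P_ZP_X. \tag{1}$$

Three properties follow directly:

- **(P1)** $\langle X,Y\mid Z\rangle$ implies the Chapman–Kolmogorov equation $P_XP_ZP_Y=P_XP_Y$.
- **(P2)** If $Z$ is a function of $X$ and also a function of $Y$, then $\langle X,Y\mid Z\rangle$ holds iff $P_XP_Y=P_Z$.
- **(P3)** $\langle X,Y\mid Z\rangle$ and $\langle X,Z\mid Y\rangle$ together imply $P_YP_X=P_ZP_X$.

We say that a family $(E_a)$ of orthogonal projections *respects* a triplet $\langle A,B\mid c\rangle$ if $E_aE_cE_b=E_aE_b$ for all $a\in A$ and $b\in B$.

Suppose that $\Pi$ is an orthogonal projection whose range lies in the range of every $P_a$ under consideration. The *centered* operators $P_a-\Pi$ are then orthogonal projections, and any product of them equals the corresponding product of the $P_a$, minus $\Pi$. By (P1), they respect every valid triplet with one conditioning variable.

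### 2.3 Words in Groups

We call a word $w$ in the generators of a group $H$ *negligible* if every homomorphism from $H$ to a finite group maps $w$ to the identity. We use two published theorems.

- **Slobodskoi** [17], in the form of [3, Theorem 2.1]: there is a finitely presented group whose non-negligible words form a recursively enumerable, non-recursive set. Its negligible words are therefore not recursively enumerable. We fix such a group $H$.
- **Malcev** [15]: every finitely generated group of real matrices is residually finite. Hence every homomorphism $H\to GL_k(\mathbb R)$ maps all negligible words to the identity.

A *flat labeling* of a connected graph assigns a group element $g_{ab}$ to each oriented edge, such that $g_{ba}=g_{ab}^{-1}$ and the product around every 4-cycle is the identity. The *square group* of the graph is the fundamental group of the complex obtained by filling every 4-cycle with a disc. Multiplying the labels along closed walks at a base vertex turns a flat labeling into a homomorphism on the square group. Every homomorphism arises in this way, as is seen by giving the edges of a spanning tree the label 1. Graphs with a prescribed square group have been constructed before [4, 11], and are used in [4] for an undecidability result in symbolic dynamics.

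## 3 Generalizing Rule G5

We first settle the two narrowest kinds of premise. We then build, in three steps, a sliding rule that encodes a given word. All proofs are in the appendix.

**Proposition 1.**

(a) *Let $\theta=(\{r\},\{s\},p,q)$ and $n>4\max\{|r|,|s|,|p|,|q|\}$. Then $R_n(\theta)$ is sound iff either $\{p,q\}=\{r,s\}$, or $\{r,s\}=\{k,2k\}$ and $\{p,q\}=\{-k,-2k\}$ for some integer $k$.*

(b) *Say that $\langle A,B\mid\varnothing\rangle$ splits a set $S$ if $S\subseteq A\cup B$ and $S$ meets both $A$ and $B$. A set of triplets with empty conditioning parts implies $\langle a,b\mid c\rangle$ iff each of $\{a,b\}$ and $\{a,b,c\}$ is split by one of them.*

The second case of part (a) is $G5$ with step size $k$. A new sliding rule thus requires a wider premise.

Our first step encodes a word $w$ in the generators of $H$ by a graph. Informally, we require every path of length two to be a Markov chain. The transition operators along the edges then contain a representation of $H$, and two extra variables test how $w$ acts in it.

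Add a generator $\sigma$ and the relator $\sigma^{-1}w$ to the presentation of $H$. Triangulate the presentation complex as follows. Divide each generator loop into three edges, and give each relator disc an inner ring of new vertices and a center. The result is a finite simplicial complex with fundamental group $H$.

Let $\Gamma_0$ be the graph whose nodes are the simplices of this complex, with each edge of the complex adjacent to its two endpoints and to the triangles containing it. This graph is connected and bipartite, and all its degrees are at least two. Two edges of the complex share at most one endpoint and at most one triangle. The 4-cycles of $\Gamma_0$ are therefore exactly the quadrilaterals obtained by joining the center of each triangle to the midpoints of its sides, and the square group of $\Gamma_0$ is $H$. The loop $\sigma$ becomes a hexagon $z_0z_1z_2z_3z_4z_5$ that starts at the base vertex $z_0$ and represents $w$. The nodes $z_0$ and $z_3$ are not adjacent.

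Let $\Gamma$ be obtained by giving each node $a$ a *twin* $a'$, with $(a')'=a$, and replacing each edge $ab$ by $ab,ab',a'b,a'b'$. The set $V$ of variables consists of the nodes of $\Gamma$ and two new variables $u,y$. We put $v=z_3'$. The set $\mathcal T$ consists of the triplets $\langle a,b\mid c\rangle$ for all distinct $a,b$ with a common neighbor $c$ in $\Gamma$, together with

$$\begin{gathered}
\langle z_3,y\mid v\rangle,\quad\langle z_2,y\mid z_3\rangle,\quad\langle z_0,y\mid z_2\rangle,\quad\langle z_0,v\mid y\rangle,\quad\langle u,v\mid z_0\rangle,\\
\langle z_4,y\mid z_3\rangle,\quad\langle u,z_4\mid z_0\rangle,\quad\langle u,y\mid z_4\rangle .
\end{gathered}\tag{2}$$

No two triplets of $\mathcal T$ involve the same three variables, since $\Gamma$ has no triangles.

**Proposition 2.** *The rule $\mathcal T\wedge\langle u,v\mid\varnothing\rangle\rightarrow\langle u,y\mid\varnothing\rangle$ is sound iff $w$ is negligible.*

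One further variable $o$ removes the two empty conditioning parts. All triplets then have the shape used in $G5$.

**Proposition 3.** *The following rule, composed of Markov triplets only, is sound iff $w$ is negligible:*

$$\mathcal T\ \wedge\ \langle u,v\mid o\rangle\ \wedge\bigwedge_{a,b\in V,\ a\ne b}\langle a,o\mid b\rangle\ \rightarrow\ \langle u,y\mid o\rangle .$$

Merging the triplets of $\mathcal T$ into one sliding triplet would create unwanted statements, because every first argument would be paired with every second argument. Our second step prevents this. It gives each triplet its own conditioning variable, and keeps the variables of first arguments apart from those of second arguments.

Let $W$ contain variables $\ell_a,r_a$ for each $a\in V$ and a variable $m_t$ for each $t\in\mathcal T$. Let $M_c$ be the set of all $m_t$ for which $t$ has conditioning variable $c$. Fix an order for the first two arguments of each $t$. The set $\mathcal T^*$ consists of

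$$\begin{aligned}
&\langle\{\ell_a:a\ne c\},\ \{r_c\}\cup M_c\mid \ell_c\rangle&&\text{for }c\in V,\\
&\langle\{\ell_c\},\ \{r_b:b\ne c\}\mid r_c\rangle&&\text{for }c\in V,\\
&\langle\{\ell_a,\ell_c\},\ \{r_b\}\mid m_t\rangle&&\text{for }t=\langle a,b\mid c\rangle\in\mathcal T.
\end{aligned}\tag{3}$$

Each $x\in W$ is the conditioning variable of exactly one of these triplets, which we write as $\langle I_x,J_x\mid x\rangle$. We have $I_x\cap J_{x'}=\varnothing$ for all $x,x'\in W$.

The third step places $W$ on the integers. Assign to the variables $x\in W$ distinct positions $e_x\in\{5,5^2,\dots,5^{|W|}\}$, and put

$$D=5^{|W|},\qquad d=e_{r_v}-e_{\ell_u},\qquad d'=e_{r_y}-e_{\ell_u}.$$

The pattern $\theta_w=(I,J,p,q)$ is given by $p=-1$, $q=d'-1$ and

$$\begin{aligned}
I&=\{e_a-e_x:x\in W,\ a\in I_x\}\cup\{-1,\,2\},\\
J&=\{e_b-e_x:x\in W,\ b\in J_x\}\cup\{1,\,-2,\,d-1,\,d'-2\}.
\end{aligned}\tag{4}$$

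By uniqueness of base-5 expansions, a sum of at most three positions determines its terms. In particular, a non-zero difference $e_a-e_x$ determines $a$ and $x$, so $I$ and $J$ are disjoint. All offsets lie strictly between $-D$ and $D$. Both $\theta_w$ and $D$ are computable from $w$.

**Proposition 4.**

(a) *If $w$ is negligible, then $R_n(\theta_w)$ is sound for every admissible $n$ and for $n=\infty$.*

(b) *If $w$ is not negligible, then $R_n(\theta_w)$ is violated by a shift-invariant distribution for every $n\ge 3D$ and for $n=\infty$.*

Combining these propositions with Slobodskoi's theorem gives our main result.

**Proposition 5.** *For finite-valued variables, none of the following sets is recursively enumerable, and hence none is decidable:*

1. *the patterns $\theta$ for which $R_n(\theta)$ is sound for all admissible $n$;*
2. *the pairs $(\theta,n)$ for which $R_n(\theta)$ is sound;*
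3. *the patterns for which $\langle A_I,A_J\mid A_0\rangle$ implies $\langle A_p,A_q\mid A_0\rangle$ in every stationary process;*
4. *the sound rules composed of Markov triplets.*

*Moreover, let $\mathcal D$ be any recursively enumerable set of sound rules. Then there are infinitely many patterns $\theta$ such that $R_n(\theta)$ is sound for all admissible $n$, but belongs to $\mathcal D$ for only finitely many $n$.*

For $\mathcal D$ one may take all rules derivable from the system of [2], or all rules derivable by multiinformation proof constructs. The conclusion persists when any effectively described collection of further sound families is added.

## 4 Conclusions and Future Research

On long cycles, $G5$ exhausts the non-trivial rules that slide one Markov triplet to obtain another. Once the first two arguments of the premise are widened, the rules that are sound for finite-valued variables can no longer be enumerated. The same happens when several Markov triplets are allowed as premises. For rules of either kind, the search for generalized rules proposed in [2] can always be continued but never completed.

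Our sets $I$ and $J$ grow with the word $w$. We do not know whether soundness is decidable when their sizes are bounded, or when just one of them is a singleton. Our rules are also one-way implications. It remains open whether one can decide the equivalence of two single sliding triplets, of which $G5$ is an instance.

## Appendix: Proofs

We begin with three lemmas. The first is a form of the well-known double Markov property [6].

**Lemma 1.** *Suppose that $\langle a,b\mid c\rangle$, $\langle a,c\mid b\rangle$ and $\langle b,c\mid a\rangle$ hold. Then there is a variable $Z$, a function of each of $a,b,c$, such that the product of any two of $P_a,P_b,P_c$, in either order, equals $P_Z$.*

*Proof.* By (P3) and the adjoints of its equations,

$$P_bP_a=P_cP_a=P_cP_b=P_aP_b=P_aP_c=P_bP_c .$$

The three projections thus commute, and the common product is the orthogonal projection onto the intersection of their ranges. This intersection is a finite-dimensional algebra of functions containing the constants. It therefore consists of the functions of one finite-valued variable $Z$. ∎

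**Lemma 2.** *Let $w$ be negligible, and let $(E_a)_{a\in V}$ be orthogonal projections of finite rank that respect $\mathcal T$. If $E_uE_v=0$, then $E_uE_y=0$.*

*Proof.* Put $T_{ab}=E_aE_b$. Then $T_{ab}^*=T_{ba}$, and $T_{ab}=T_{ac}T_{cb}$ for every $\langle a,b\mid c\rangle\in\mathcal T$. For a node $a$ of $\Gamma$, let $K_a$ be the range of $T_{aa'}$.

*Edges act bijectively.* Let $ac$ be an edge of $\Gamma$. We have

$$T_{ac}T_{cc'}=T_{ac}T_{ca'}T_{a'c'}=T_{aa'}T_{a'c'},$$

so $T_{ac}$ maps $K_c$ into $K_a$. Since $T_{cc'}=T_{ca}T_{ac'}$, the space $K_c$ lies in the range of $T_{ac}^*$, on which $T_{ac}$ is injective. The same holds with $a$ and $c$ interchanged. The spaces are finite-dimensional, so $T_{ac}:K_c\to K_a$ is a bijection.

*Backtracking is independent of the edge.* For distinct neighbors $b,c$ of $a$,

$$\begin{aligned}
T_{ac}T_{ca}T_{aa'}&=T_{ac}T_{ca}T_{ab}T_{ba'}=T_{ac}T_{cb}T_{ba'}\\
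&=T_{ac}T_{ca'}T_{a'b}T_{ba'}=T_{aa'}T_{a'b}T_{ba'} .
\end{aligned}$$

The last expression does not involve $c$. As $a$ has at least four neighbors, any two choices of $c$ can be compared through a third neighbor $b$. The restriction $S_a$ of $T_{ac}T_{ca}$ to $K_a$ is therefore the same for all neighbors $c$. It is a positive definite operator on $K_a$.

*Normalizing gives a flat labeling.* For each edge $ac$ we have $T_{ac}S_c=T_{ac}T_{ca}T_{ac}=S_aT_{ac}$ on $K_c$. Considering eigenvectors shows that $T_{ac}S_c^{\alpha}=S_a^{\alpha}T_{ac}$ for all real $\alpha$. Define $O_{ac}=S_a^{-1/2}T_{ac}:K_c\to K_a$. For every walk $a_0,\dots,a_k$ we then have

$$T_{a_0a_1}\cdots T_{a_{k-1}a_k}=S_{a_0}^{k/2}\,O_{a_0a_1}\cdots O_{a_{k-1}a_k}\quad\text{on }K_{a_k}. \tag{5}$$

For $k=2$ this shows that $O_{ac}O_{ca}$ is the identity. It also shows that, for $a\ne b$, the product $O_{ac}O_{cb}=S_a^{-1}T_{ab}$ does not depend on the common neighbor $c$. After a basis is chosen in each $K_a$, the maps $O_{ac}$ thus form a flat labeling of $\Gamma_0$ by invertible real matrices, possibly of size zero.

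By Malcev's theorem, their product around the hexagon is the identity. By (5), the two halves of the hexagon then give the same map on $K_{z_3}$, which is the range of $T_{z_3v}$. Hence

$$T_{z_0z_2}T_{z_2z_3}T_{z_3v}=T_{z_0z_4}T_{z_4z_3}T_{z_3v}. \tag{6}$$

*The test.* The two lines of (2) give, respectively,

$$\begin{aligned}
T_{uv}&=T_{uz_0}T_{z_0z_2}T_{z_2z_3}T_{z_3v}T_{vy}T_{yv},\\
T_{uy}&=T_{uz_0}T_{z_0z_4}T_{z_4z_3}T_{z_3v}T_{vy}.
\end{aligned}$$

By (6), there is an operator $B$ with $T_{uv}=BT_{vy}T_{vy}^*$ and $T_{uy}=BT_{vy}$. It follows that $T_{uy}T_{uy}^*=T_{uv}B^*=0$, so $T_{uy}=0$. ∎

**Lemma 3.** *Let $w$ be negligible, and let $(F_x)_{x\in W}$ be orthogonal projections of finite rank that respect $\mathcal T^*$. If $F_{\ell_u}F_{r_v}=0$, then $F_{\ell_u}F_{r_y}=0$.*

*Proof.* Write $L_a=F_{\ell_a}$ and $R_a=F_{r_a}$. For $a\ne b$, the first two lines of (3) give

$$L_aL_bR_b=L_aR_b=L_aR_aR_b. \tag{7}$$

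For $t=\langle a,b\mid c\rangle\in\mathcal T$, the third and first lines give

$$L_aR_b=L_aF_{m_t}R_b=L_aL_cF_{m_t}R_b=L_aL_cR_b. \tag{8}$$

Let $E_b$ be the orthogonal projection onto the range of $L_bR_b$. By (7), $L_a$ maps the range of $E_b$ into the range of $E_a$. Since $E_aL_a=E_a$, we find

$$L_aE_b=E_aL_aE_b=E_aE_b\qquad(a\neq b). \tag{9}$$

For a triplet $\langle a,b\mid c\rangle\in\mathcal T$, Eqs. (7) and (8) give $L_a(L_bR_b)=L_aL_c(L_bR_b)$, that is, $L_aE_b=L_aL_cE_b$. By (9), this reads $E_aE_b=E_aE_cE_b$. The family $(E_a)$ thus respects $\mathcal T$. Finally, (7) and (9) show for $a\neq b$ that $E_aE_b=0$ iff $L_aR_b=0$. The claim now follows from Lemma 2. ∎

**Proposition 1.** We use parity distributions, as in [8]. The parity distribution on a set $S$ makes the variables of $S$ uniform bits subject to an even sum, and makes all other variables constant. For $|S|=3$ it violates exactly the Markov triplets on $S$. For $|S|=2$ it violates exactly the Markov triplets whose first two arguments form $S$.

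(a) The first case is a tautology. The second is $G5$, applied to each coset of the subgroup of $\mathbb Z_n$ generated by $k$.

Conversely, let the rule be sound. The parity distributions on $\{A_0,A_p,A_q\}$ and on $\{A_p,A_q\}$ violate a consequent, so each violates a premise. Hence $\{0,p,q\}=i+\{0,r,s\}$ for some $i\in\{0,p,q\}$, and $p-q=\pm(r-s)$. These relations hold modulo $n$, and by the bound on $n$ they hold in $\mathbb Z$.

If $i=0$, then $\{p,q\}=\{r,s\}$. Otherwise $\{p,q\}$ and $\{i+r,i+s\}$ are different pairs of equal span in a set of three integers. That set is then an arithmetic progression with ends $0$ and $i$, which is the second case.

(b) The parity distribution on $S$ satisfies every triplet with an empty conditioning part that does not split $S$. This proves necessity. Conversely, if $\{a,b,c\}$ is split, then one of the three variables is independent of the other two jointly. If that variable is $a$ or $b$, then $\langle a,b\mid c\rangle$ holds. If it is $c$ and $\{a,b\}$ is split as well, then the three variables are mutually independent. ∎

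**Proposition 2.** Let $w$ be negligible and let the premises hold. Center the projections $P_a$ by the projection onto the constants. Lemma 2 and (P2) then give $\langle u,y\mid\varnothing\rangle$.

Now let $w$ have a non-trivial image in a finite group $Q$. By enlarging $Q$ we may assume that $|Q|\ge3$. Choose a flat labeling $(g_{ab})$ of $\Gamma_0$ that induces this homomorphism, and extend it to $\Gamma$ by treating twins alike. For a path $a,c,b$ in $\Gamma$, the product $g_{ac}g_{cb}$ does not depend on $c$, and it equals 1 if $b=a'$. Let $h_1$ and $h_2$ be the products along $z_0z_1z_2z_3$ and $z_0z_5z_4z_3$. Then $h_1\ne h_2$, and we choose $h_3\in Q\setminus\{h_1,h_2\}$.

*Matrices.* Let $(\delta_h)$ be the standard basis of $\mathbb R^Q$. Let $\Lambda_g$ be the permutation matrix of $\delta_h\mapsto\delta_{gh}$, with $1/|Q|$ subtracted from every entry. Then $\Lambda_g\Lambda_h=\Lambda_{gh}$ and $\Lambda_g^{\mathsf T}=\Lambda_{g^{-1}}$. The vectors $\psi=\Lambda_1\delta_1$ and $\varphi=\delta_{h_2}-\delta_{h_3}$ have coordinate sum zero, and

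$$\varphi^{\mathsf T}\Lambda_{h_1}\psi=0,\qquad\varphi^{\mathsf T}\Lambda_{h_2}\psi=1 .$$

For $\varepsilon>0$, define matrices $N_{ab}=N_{ba}^{\mathsf T}$ for distinct $a,b\in V$ as follows.

- For an edge $ab$ of $\Gamma$, put $N_{ab}=\varepsilon\Lambda_{g_{ab}}$.
- For a path $a,c,b$ of $\Gamma$, put $N_{ab}=\varepsilon^2\Lambda_{g_{ac}g_{cb}}$.
- Put $N_{uz_0}=\varepsilon\varphi\varphi^{\mathsf T}$ and $N_{vy}=\varepsilon\psi\psi^{\mathsf T}$.
- For the triplets $\langle a,b\mid c\rangle$ of (2), in the listed order, put $N_{ab}=N_{ac}N_{cb}$.
- For all remaining pairs, put $N_{ab}=0$.

These clauses concern different pairs. Indeed, $\Gamma$ is bipartite, and the only pair of its nodes defined through (2) is $\{z_0,v\}$, whose members are non-adjacent and lie on opposite sides.

All these matrices have zero row and column sums, and they tend to zero with $\varepsilon$. They satisfy $N_{ab}=N_{ac}N_{cb}$ for every triplet of $\mathcal T$. Multiplying out shows that $N_{uv}$ contains the scalar factor $\varphi^{\mathsf T}\Lambda_{h_1}\psi$, and that

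$$N_{uv}=0,\qquad N_{uy}=\varepsilon^7\varphi\psi^{\mathsf T}\ne0 .$$

*The distribution.* For $x\in Q^V$, put $k_{ab}(x)=|Q|\,N_{ab}(x_a,x_b)$. We use an additive interaction expansion of the kind studied by Lancaster [10]:

$$f=1+\sum_{\{a,b\}\subseteq V}k_{ab}+\sum_{\langle a,b\mid c\rangle\in\mathcal T}(k_{ac}k_{cb}-k_{ab}).$$

The term $k_{ab}$ has uniform average zero over $x_a$, and also over $x_b$. The term $k_{ac}k_{cb}-k_{ab}$ has average zero over each of $x_a,x_b,x_c$; for $x_c$ this is the equation $N_{ac}N_{cb}=N_{ab}$.

For small $\varepsilon$, the function $f$ is therefore a probability density with respect to the uniform distribution. Its marginal on a set of variables keeps exactly the terms whose pair or triplet lies within that set. Single variables are uniform, and the marginal density on $\{a,b\}$ is $1+k_{ab}$. So $u$ is independent of $v$, but not of $y$.

A triplet $\langle a,b\mid c\rangle\in\mathcal T$ is the only one on its three variables. Their marginal density is thus

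$$1+k_{ac}+k_{cb}+k_{ab}+(k_{ac}k_{cb}-k_{ab})=(1+k_{ac})(1+k_{cb}),$$

and the triplet holds. The rule is therefore not sound. ∎

**Proposition 3.** If $w$ is not negligible, extend the distribution just constructed by a constant variable $o$. It satisfies the premises and violates the consequent.

Let $w$ be negligible and let the premises hold. Lemma 1 applies to $u,v,o$ and yields a projection $\Pi=P_uP_v=P_uP_o=P_oP_u$. By (P3), $P_aP_o=P_uP_o=\Pi$ for every $a\in V$, so the range of $\Pi$ lies in that of every $P_a$. Lemma 2, applied to the projections $P_a-\Pi$, gives $P_yP_u=\Pi$. With the premise $\langle u,o\mid y\rangle$ we obtain

$$P_{oy}P_u=P_yP_u=\Pi=P_oP_u .$$

By (1), this is $\langle u,y\mid o\rangle$. ∎

**Proposition 4.** (a) Let the premises hold, with indices in $\mathbb Z_n$ or $\mathbb Z$, and write $P_i$ for $P_{A_i}$. Since $-1,2\in I$ and $1,-2\in J$, any three consecutive variables satisfy the hypothesis of Lemma 1. Hence $P_iP_{i+1}=P_{i+1}P_{i+2}$ for all $i$. There is thus a single variable $Z$, a function of every $A_i$, with

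$$P_iP_{i+1}=P_{i+1}P_i=P_Z\quad\text{for all }i.$$

Put $\bar P_i=P_i-P_Z$. The offsets $-1\in I$ and $d-1\in J$ give $\langle A_i,A_{i+d}\mid A_{i+1}\rangle$, and so

$$\bar P_i\bar P_{i+d}=\bar P_i\bar P_{i+1}\bar P_{i+d}=0 .$$

Fix $i$, let $j=i-e_{\ell_u}$, and put $F_x=\bar P_{j+e_x}$ for $x\in W$. By (4), the premise at position $j+e_x$ shows that this family respects $\langle I_x,J_x\mid x\rangle$. We have just seen that $F_{\ell_u}F_{r_v}=0$. Lemma 3 gives $\bar P_i\bar P_{i+d'}=0$, which by (P2) means that $\langle A_i,A_{i+d'}\mid Z\rangle$ holds.

Let $X=(A_i,A_{i+d'})$. Since $-1\in I$ and $-2,d'-2\in J$, the premise at $i+2$ gives $\langle X,A_{i+1}\mid A_{i+2}\rangle$. By (P1),

$$P_XP_{i+1}=P_XP_{i+2}P_{i+1}=P_XP_Z=P_Z ,$$

so $\langle X,A_{i+1}\mid Z\rangle$ holds by (P2). The variables $A_i,A_{i+d'},A_{i+1}$ are thus mutually independent given $Z$. As $Z$ is a function of $A_{i+1}$, we obtain $\langle A_i,A_{i+d'}\mid A_{i+1}\rangle$. This is the consequent at position $i+1$, and $i$ was arbitrary.

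(b) Let $(X_a)_{a\in V}$ violate the rule of Proposition 2. Define $Y=(Y_x)_{x\in W}$ by $Y_{\ell_a}=Y_{r_a}=X_a$, and $Y_m=X_c$ for $m\in M_c$. This vector satisfies $\mathcal T^*$: in the first two lines of (3) one argument is a function of the conditioning variable, and the third line restates $t$. Also, $Y_{\ell_u}$ is independent of $Y_{r_v}$, but not of $Y_{r_y}$.

Take independent copies $Y^j$ of $Y$, for $j\in\mathbb Z$, and define the stationary process

$$A_s=\big(Y^{\,s-e_x}_x\big)_{x\in W}.$$

Coordinate $x$ of copy $j$ thus sits at position $j+e_x$. Let $I^j$, $J^j$ and $C^j$ be the sets of $x\in W$ for which $j+e_x$ lies in $I$, $J$ and $\{0\}$, respectively. The copies are independent, so the premise at position 0 holds provided that $Y$ satisfies $\langle I^j,J^j\mid C^j\rangle$ for every $j$.

This is trivial unless there are $x\in I^j$ and $x'\in J^j$. All $e_x$ are multiples of 5. Modulo 5, the elements of $I$ are $0$, $2$ or $4$, and those of $J$ are $0$, $1$, $3$ or $4$. Two cases remain.

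- *$j\equiv4 \pmod 5$.* Then $C^j=\varnothing$, $j+e_x=-1$ and $j+e_{x'}=d-1$. So $e_{x'}-e_x=d$, which forces $x=\ell_u$ and $x'=r_v$. The required statement is $\langle\ell_u,r_v\mid\varnothing\rangle$, which holds.
- *$j\equiv0 \pmod 5$.* Then $j+e_x=e_a-e_c$ and $j+e_{x'}=e_b-e_{\tilde c}$ for some $c,\tilde c\in W$, $a\in I_c$ and $b\in J_{\tilde c}$. Hence
$$e_a+e_{\tilde c}+e_{x'}=e_b+e_c+e_x .$$
Since $a\ne b$ and $a\ne c$, we must have $a=x$, and so $j=-e_c$. Uniqueness of differences now gives $I^j=I_c$, $J^j=J_c$ and $C^j=\{c\}$. The required statement belongs to $\mathcal T^*$.

By stationarity, all premises hold.

The variable $A_0$ uses only copies with $j\equiv0$, while $A_{-1}$ and $A_{d'-1}$ use only copies with $j\equiv4$ modulo 5. So $A_0$ is independent of this pair. For $j=-1-e_{\ell_u}$, the two members of the pair contain the dependent coordinates $Y^j_{\ell_u}$ and $Y^j_{r_y}$. The consequent $\langle A_{-1},A_{d'-1}\mid A_0\rangle$ therefore fails.

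For finite $n\ge3D$, use the same construction with copies indexed by $\mathbb Z_n$. The variables $A_s$ with $|s|<D$ involve only indices $j$ with $-2D<j<D$, and these are distinct modulo $n$. The joint distribution of these variables is thus the same as before. By shift invariance, the premises again hold and the consequent fails. ∎

**Proposition 5.** By Propositions 3 and 4, the set of negligible words many-one reduces to each of the four sets. For sets 1 and 3 use $\theta_w$, for set 2 use $(\theta_w,3D)$, and for set 4 use the rule of Proposition 3. By Slobodskoi's theorem, none of the four is recursively enumerable.

For the last claim, let $\mathcal N$ be the set of words $w$ such that $R_n(\theta_w)\in\mathcal D$ for some $n\ge3D$, with $D$ computed from $w$. This set is recursively enumerable, and its words are negligible by Proposition 4(b). Every negligible word outside $\mathcal N$ yields a pattern with the required properties.

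Suppose that only finitely many patterns arise in this way. The words $w$ for which $\theta_w$ is one of them form a decidable set, and they are all negligible by Proposition 4. The union of this set with $\mathcal N$ would then be recursively enumerable and equal to the set of negligible words. This contradicts Slobodskoi's theorem (see [9] for the standard closure properties used here). ∎
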